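\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{When the conditional mean is nearly a conditional quantile:\\ sharp stability in scalar Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=X+Z$ be scalar, with $Z$ standard Gaussian and independent of $X$. For a Gaussian prior, a single estimator is optimal for both squared and absolute error. We show that this property is stable and find the exact rate, without assuming that any estimator is close to linear.

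Suppose that the conditional mean comes within $\varepsilon$ of the Bayes risk for absolute error. Then, for every prior, the posterior is on average within $C/\sqrt{\log(1/\varepsilon)}$ of a Gaussian law in the Wasserstein metric $W_1$. Under a variance bound, so is the prior. The same statements hold for each asymmetric absolute loss, with point masses in place of Gaussian laws. In every case the rate is optimal.

The proof rests on an entropy monotonicity formula for exponential tilts. The formula also applies to steep natural exponential families in which the mean is always an $\alpha$-quantile. For $\alpha=1/2$ such a family is normal. For every other $\alpha$ its variance function is comparable to that of a shifted or reflected gamma family, and for $\alpha$ sufficiently close to $1/2$ it is exactly such a family.
\end{abstract}

\section{Introduction}

A Bayesian estimator depends on two modeling choices, the prior and the loss. We study their interaction in the scalar model
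\begin{equation}\label{eq:model}
Y=X+Z,\qquad Z\sim\cN(0,1)\ \text{independent of }X .
\end{equation}
A Gaussian prior offers two conveniences here. The optimal estimator is linear, and it is the same for $L^1$ and $L^2$ loss. The first property is known to characterize Gaussian priors, and Barnes and Dytso \cite{BD} studied its stability for each of the two losses separately.

This paper concerns the second property. If an estimator designed for squared error is almost optimal for absolute error, must the prior be almost Gaussian? A prescribed estimator gives a linear equation for the prior, and a prescribed linear estimator gives a convolution equation. In our question the estimator is itself unknown, so the equation is nonlinear and nonlocal.

We treat all absolute losses, symmetric or not. For $0<\alpha<1$ let $\ell_\alpha(x)=\alpha x_++(1-\alpha)x_-$. The optimal estimator for $\ell_\alpha$ is a conditional $\alpha$-quantile, and the excess risk of the conditional mean is
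\begin{equation}
\Delta_\alpha(X)=\E\,\ell_\alpha\big(X-\E[X|Y]\big)-\inf_g\E\,\ell_\alpha\big(X-g(Y)\big).
\end{equation}
This is finite for every prior, because the posterior mean equals $Y-\E[Z|Y]$. It is at most the mean absolute difference between the conditional mean and a conditional $\alpha$-quantile. Let $\cG_{1/2}$ be the set of Gaussian laws, including point masses. For $\alpha\ne1/2$ let $\cG_\alpha$ be the set of point masses.

\subsection{Past Work}

Linearity of the conditional mean characterizes conjugate priors \cite{DY}. Barnes, Dytso, Liu and Poor \cite{BDLP} proved that in \eqref{eq:model} a linear conditional median forces a Gaussian prior. They reached the same conclusion when all posteriors are symmetric. Stability of the linear conditional mean is due to Calmon, Polyanskiy and Wu \cite{CPW}, and \cite{BD} gives an explicit bound of order $1/\sqrt{\log(1/\varepsilon)}$. For a nearly linear conditional median, \cite{BD} bounds the Hermite coefficients of the prior, assuming a bounded density and Gaussian-type decay of the deviation from linearity. These stability results all compare an estimator with a line. Our hypothesis is of a different kind, and our theorems do not contain them.

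The posteriors in \eqref{eq:model} form a natural exponential family, and quantiles of such families have their own literature. Letac, Mattner and Piccioni \cite{LMP} showed that a family whose natural parameter is always a median is normal. Piccioni, Ko{\l}odziejek and Letac \cite{PKL} characterized the normal and gamma families by a quantile of the form $t+b$ or $b/t$. Both papers differentiate the quantile condition to obtain an integral equation, and Lemma~\ref{lem:density} below is a version of that step.

Whether equality of mean and median forces normality is the mean--median problem of \cite{LMP}, as it is called by Bar-Lev and Hoessly \cite{BH}. They prove normality when the equality holds for sample sums along an unbounded set of sample sizes \cite[Thm.~4.4]{BH}. The Bayesian question has sample size one. Moreover, small excess risk gives only approximate equality, and only on a bounded range of parameters.

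\subsection{Contributions}

\begin{itemize}
\item If $\Delta_\alpha(X)\le\varepsilon$, then the posterior is on average within $C_\alpha/\sqrt{\log(1/\varepsilon)}$ of $\cG_\alpha$ in $W_1$. Nothing is assumed about the prior. Under a variance bound, the prior obeys a bound of the same order (Theorem~\ref{thm:main}).
\item Both rates are optimal for every $\alpha$, even among priors on $[-1,1]$ (Theorem~\ref{thm:sharp}).
\item Consider a steep family whose mean is always an $\alpha$-quantile, with $\alpha\ne1/2$. Up to shift and reflection, its variance function is comparable to that of a gamma family. It is exactly a gamma family if $\alpha$ lies in a certain neighborhood of $1/2$, which we do not compute (Theorem~\ref{thm:gamma}).
\end{itemize}

The method is to cut each posterior at its mean and compare the entropies of the two parts. After a correction by second moments, their difference satisfies a differential inequality in the observation. Section~\ref{sec:prelim} develops this inequality, Section~\ref{sec:main} states and proves the theorems, and Section~\ref{sec:concl} lists open questions. The appendix contains two calculus lemmas.

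\section{Technical Preliminaries}\label{sec:prelim}

Replacing $X$ by $-X$ exchanges $\alpha$ and $1-\alpha$, so all proofs assume $\alpha\ge1/2$. We set
\[
\beta=1-\alpha,\qquad \rho=\alpha-\beta,\qquad k=\pi/2,\qquad j(x)=x-1-\log x .
\]
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$ unless stated otherwise.

\subsection{Exponential Tilts}

Let $\mu$ be a positive measure on $\bbR$ that is not concentrated at one point. Put $K(t)=\log\int\rme^{tx}\mu(\rmd x)$, and assume that the interior $\Theta$ of $\{K<\infty\}$ is nonempty. For $t\in\Theta$ let $P_t(\rmd x)=\rme^{tx-K(t)}\mu(\rmd x)$, and write $\E_t$ for expectation when $X\sim P_t$. If $\mu=\rme^{-x^2/2}P_X$, then $\Theta=\bbR$ and $P_y$ is the posterior given $Y=y$. Define
\[
m=K',\qquad v=K'',\qquad a(t)=\E_t|X-m(t)|\le\sqrt{v(t)},\qquad \xi=\frac{X-m(t)}{a(t)} .
\]

We measure parameters with the \emph{clock} $n(t)=\int^t a$. A dot denotes $\rmd/\rmd n=a^{-1}\rmd/\rmd t$. Since $\frac{\rmd}{\rmd t}P_t(S)=\E_t[(X-m)1_S]$, every Borel set $S$ satisfies
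\begin{equation}\label{eq:tv}
|P_s(S)-P_t(S)|\le\tfrac12|n(s)-n(t)| .
\end{equation}
The function $a$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:aprime}
a'=\E_t\big[(X-m)|X-m|\big]-v\,\E_t\,\sign(X-m),\qquad |a'|\le2v .
\end{equation}
The Cram\'er transform of $P_t$ at the point $m(s)$ is
\[
D(s,t)=K(t)-K(s)-(t-s)m(s)=\int_t^s(z-t)v(z)\,\rmd z .
\]
Let $\nu$ be the measure on $\Theta$ given by $\nu(\rmd s)=\rme^{sm(s)-K(s)}\mu(m(\rmd s))$. Then $P_t(X\in m(\rmd s))=\rme^{-D(s,t)}\nu(\rmd s)$ for every $t$.

\begin{lem}\label{lem:density}
Let $q(t)=P_t(X>m(t))$. For $t<s$ in $\Theta$,
\[
\nu((t,s])=\tfrac12\big(n(s)-n(t)\big)+q(t)-q(s).
\]
\end{lem}
\begin{proof}
We have $a(z)/2=\int_{x>m(z)}\partial_z\rme^{zx-K(z)}\mu(\rmd x)$. Integrate over $z\in[t,s]$ and apply Tonelli's theorem. For each $x>m(t)$, the variable $z$ runs from $t$ to $m^{-1}(x)$ if $x\le m(s)$, and from $t$ to $s$ otherwise. The result is $\nu((t,s])+q(s)-q(t)$.
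\end{proof}

Put $w=\dot a/a$ and $\sigma=\log(v/(ka^2))$, and regard them as functions of the clock. Both vanish for a normal family. We have $\rmd t=\rmd n/a$ and $\rmd m=ka\rme^{\sigma}\rmd n$. Hence, if $n(t)=n$ and $n(s)=n+h$,
\begin{equation}\label{eq:rep}
\frac{m(s)-m(t)}{a(t)}=k\int_0^h\rme^{\sigma(n+x)+\int_n^{n+x}w}\,\rmd x,\qquad
D(s,t)=k\int_0^h\!\!\int_0^x\rme^{\sigma(n+x)+\int_{n+y}^{n+x}w}\,\rmd y\,\rmd x .
\end{equation}

\subsection{Balanced Intervals}

A compact interval $J=[t_-,t_+]\subset\Theta$ is \emph{$\eta$-balanced} if
\[
\beta-\eta\le P_t(X>m(t))\le P_t(X\ge m(t))\le\beta+\eta\qquad\text{for all }t\in J .
\]
For the rest of this section $J$ is $\eta$-balanced, with $0\le\eta\le\beta/4$. We write $r(t)$ for the clock distance from $t\in J$ to $\{t_-,t_+\}$.

\begin{lem}\label{lem:apriori}
There is $\lambda=\lambda(\alpha)>0$ such that the following hold for $s,t\in J$ and $h=n(s)-n(t)$.
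\begin{itemize}
\item[i.] $|\log(a(s)/a(t))|\le C(1+|h|)$. If $|h|\le1$, then $|m(s)-m(t)|\le Ca(t)$.
\item[ii.] If $r(t)\ge1$, then $\E_t\rme^{5\lambda|\xi|}\le C$. In particular $v(t)\asymp a(t)^2$.
\item[iii.] If $r(t)\ge1$, then $D(s,t)\ge4\lambda|m(s)-m(t)|/a(t)+c|h|-C$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose $0<h\le\beta$. By \eqref{eq:tv}, $P_t(X>m(s))\ge\beta/4$. Since $\E_t(X-m(t))_+=a(t)/2$, Markov's inequality gives $|m(s)-m(t)|\le2a(t)/\beta$. Then \eqref{eq:aprime} gives $a(s)\le(1+4/\beta)a(t)$. For $-\beta\le h<0$, use the event $\{X<m(s)\}$ instead. Chaining these bounds proves (i).

For (ii), take $h=\pm1$. By (i), $|s-t|\asymp1/a(t)$, and
\[
\log\E_t\rme^{(s-t)(X-m(t))}\le(s-t)(m(s)-m(t))\le C .
\]

By (ii), the Cram\'er transform satisfies $D(s,t)\ge5\lambda|m(s)-m(t)|/a(t)-C$. In the double integral in \eqref{eq:rep}, the integrand is at least $c$ when $|x-y|\le1$, by (i) and $v\ge a^2$. So $D(s,t)\ge c|h|-C$. A convex combination of these two bounds gives (iii).
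\end{proof}

When $\eta>0$, the law $P_t$ may have no density. We therefore replace $\nu$ by $\rmd n/2$, as Lemma~\ref{lem:density} suggests. For $t\in J$ and $u>0$ define
\begin{equation}\label{eq:p}
p_\pm(u)=\frac{a(t)a(s)}{v(s)}\,\rme^{-D(s,t)}\qquad\text{if } m(t)\pm a(t)u=m(s)\text{ with }s\in J,
\end{equation}
and $p_\pm(u)=0$ otherwise. Thus $p_\pm(u)\,\rmd u$ is the image of $\rme^{-D(s,t)}\rmd n(s)$. Errors will be measured by
\[
\kappa(t)=\eta+\rme^{-c_1r(t)},
\]
where $c_1>0$ is a sufficiently small constant.

\begin{lem}\label{lem:test}
Let $r(t)\ge1$. Then $\int\rme^{2\lambda u}p_\pm\le C$ and $\int p_\pm\log p_\pm\le C$. If $g$ is locally Lipschitz and $|g|,|g'|\le\rme^{\lambda u}$, then
\[
\int_0^\infty g\,p_\pm\,\rmd u=2\,\E_t\big[g(|\xi|);\ \pm\xi>0\big]+O(\kappa).
\]
\end{lem}
\begin{proof}
The first two bounds follow from Lemma~\ref{lem:apriori}(i),(iii) and $p_\pm\le a(t)/a(s)$.

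Chernoff's bound and (iii) give $P_t(X\notin m(J))\le C\rme^{-cr}$. By Cauchy--Schwarz and (ii), this event contributes $O(\kappa)$ to the right side. The rest of the right side is $2\int g\,\rme^{-D}\rmd\nu$, taken over the part of $J$ on one side of $t$. Atoms of $\nu$ in $J$ have mass at most $2\eta$, so endpoints do not matter.

By Lemma~\ref{lem:density}, $2\,\rmd\nu-\rmd n=-2\,\rmd(q-\beta)$, and $|q-\beta|\le\eta$. As a function of $u$, the factor $\rme^{-D}$ is decreasing and at most $C\rme^{-4\lambda u}$. Hence the supremum and the total variation of $g\,\rme^{-D}$ are at most $C$. Integration by parts shows that replacing $2\,\rmd\nu$ by $\rmd n$ costs $O(\eta)$.
\end{proof}

\subsection{A Monotonicity Formula}

Consider the one-sided moments
\[
A=\tfrac2k\E_t[\xi^2;\xi>0],\qquad B=\tfrac2k\E_t[\xi^2;\xi<0],\qquad T_\pm=2\E_t[|\xi|^3;\pm\xi>0],
\]
and put $\bar A=(A+B)/2=\rme^\sigma$. Direct differentiation and \eqref{eq:aprime} give, for $r\ge1$,
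\begin{equation}\label{eq:ode}
\dot A=\frac{T_+}{k}-2\bar A-2wA,\qquad \dot B=-\frac{T_-}{k}+2\bar A-2wB,\qquad w=k(\alpha A-\beta B)+O(\eta).
\end{equation}
Our Lyapunov function is
\begin{equation}
V(t)=\int p_+\log p_+-\int p_-\log p_-+\int_0^A\frac{\min(x,k)}{2x}\,\rmd x-\frac B2 .
\end{equation}

To describe its derivative, let $\gamma_\theta(u)=(\theta/k)\rme^{-\theta u^2/(2k)}$. Then $u\gamma_\theta(u)$ is a Rayleigh density, and $\gamma_1$ is the density of $\sqrt k|Z|$. Let $\mathsf h(p,\gamma)=p\log(p/\gamma)-p+\gamma\ge0$, and set
\[
\psi=\min(A,k),\qquad \theta_+=\psi/A,\qquad\theta_-=1,\qquad H_\pm=\int_0^\infty u\,\mathsf h(p_\pm,\gamma_{\theta_\pm})\,\rmd u,\qquad H=H_++H_- .
\]

\begin{prop}\label{prop:mono}
On $\{r\ge1\}$ the function $V$ is absolutely continuous, $|V|\le C$, and almost everywhere
\begin{equation}\label{eq:mono}
\dot V+4\rho w\ge c(\rho^2+H)-C\kappa .
\end{equation}
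Moreover, $(A-1)^2+(B-1)^2\le C(H+\kappa)$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:apriori}(ii), the quantities $A,B,T_\pm,w,\sigma$ are bounded. The integrals $\int p_\pm\log p_\pm$ are bounded above by Lemma~\ref{lem:test}. They are bounded below because $\mathsf h(p_\pm,\gamma_1)\ge0$. So $|V|\le C$.

The difference of these two integrals is
\[
F(t)=\int_J\sign(s-t)\,\rme^{-D(s,t)}\log\frac{a(t)a(s)\rme^{-D(s,t)}}{v(s)}\;a(s)\,\rmd s ,
\]
which is Lipschitz in $t$. Using $\partial_tD=m(t)-m(s)$, we get
\[
\dot F=2\log(k\bar A)+\sum_\pm\int u\,p_\pm(\log p_\pm+1)+w\int(p_+-p_-).
\]
Up to $O(\kappa)$, Lemma~\ref{lem:test} gives $\int(p_+-p_-)=-2\rho$, $\int up_\pm=1$ and $\int u^3p_\pm=T_\pm$. Consequently
\[
\int up_\pm\log p_\pm+\frac{\theta_\pm T_\pm}{2k}=H_\pm+\log\frac{\theta_\pm}{k}+O(\kappa).
\]
Now $\dot V=\dot F+(\theta_+\dot A-\dot B)/2$. Substituting \eqref{eq:ode} yields
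\begin{equation}\label{eq:identity}
\dot V+4\rho w=H-j(\theta_+\bar A)-j(\bar A)-k(\alpha A-\beta B)(\psi-B-2\rho)+O(\kappa).
\end{equation}

Let $\Lambda$ be the cumulant generating function of the Rayleigh density $kx\rme^{-kx^2/2}$, which has mean one, and let $I$ be its Legendre transform. Apply the pointwise inequality $\mathsf h(p,\gamma)\ge p\varphi-\gamma(\rme^\varphi-1)$ with $\varphi(u)=b\sqrt{\theta_\pm}\,u/k-\Lambda(b)$. Take $b=I'(\sqrt{\psi A})$ on the right half and $b=I'(B)$ on the left half. Lemma~\ref{lem:test} then gives
\begin{equation}\label{eq:DV}
H_+\ge I(\sqrt{\psi A})-C\kappa,\qquad H_-\ge I(B)-C\kappa .
\end{equation}
These values of $b$ are bounded. Indeed, $\E_t[|\xi|;\pm\xi>0]=1/2$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
A\ge\frac1{2k(\beta+\eta)},\qquad B\ge\frac1{2k(\alpha+\eta)} .
\end{equation}

Write $I_*=I(\sqrt{\psi A})+I(B)$. By Lemma~\ref{lem:cramer}, $I_*\asymp(A-1)^2+(B-1)^2$ on the bounded range in question. With \eqref{eq:DV}, this proves the last claim.

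The right side of \eqref{eq:identity} equals $H-I_*+\Psi(A,B)+O(\kappa)$, where $\Psi$ is the function in Lemma~\ref{lem:ineq}. By \eqref{eq:CS}, the point $(A,B)$ lies within $O(\eta)$ of the domain of that lemma, and $\Psi$ is locally Lipschitz. Hence $\Psi\ge c(\rho^2+I_*)-C\eta$, where we may take $c\le1$. Together with $H-I_*\ge-C\kappa$, this proves \eqref{eq:mono}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Local Rigidity}

The first theorem holds for every exponential family and uses only a bounded range of parameters.

\begin{thm}\label{thm:local}
There is $\eta_0=\eta_0(\alpha)>0$ such that the following hold whenever $J=[t_-,t_+]$ is $\eta$-balanced with $\eta\le\eta_0$.
\begin{itemize}
\item[a.] Let $\alpha=1/2$, $r(t)\ge1$ and $\delta=\sqrt\eta+\rme^{-cr(t)}$. Then
\[
W_1\big(P_t,\cN(m(t),v(t))\big)\le Ca(t)\delta,\qquad |v'(t)|\le Ca(t)^3\delta .
\]
\item[b.] Let $\alpha>1/2$. Then $a(s)\ge c\,\rme^{c(n(s)-n(t))}a(t)$ for all $t\le s$ in $J$. In particular $a(t)(t_+-t)\le C$.
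\end{itemize}
\end{thm}

\begin{proof}
For (b), integrate \eqref{eq:mono} with respect to the clock over $[t,s]\cap\{r\ge1\}$, and use Lemma~\ref{lem:apriori}(i) on the rest of $[t,s]$. Since $V$ is bounded,
\[
4\rho\log\frac{a(s)}{a(t)}\ge(c\rho^2-C\eta)\big(n(s)-n(t)\big)-C .
\]
This is the first claim when $\eta_0$ is small. The second follows from $t_+-t=\int\rmd n/a$.

For (a), we have $\rho=0$. By Lemma~\ref{lem:apriori}(ii), we may assume that $r(t)$ is large.

\emph{Step 1: removing the weight $u$.} Let $\cE_\pm=\int\mathsf h(p_\pm,\gamma_1)\,\rmd u$ and $\cE=\cE_++\cE_-$, so that $\cE\le C$. We claim that wherever $r\ge2$,
\begin{equation}\label{eq:unweighted}
|V(n)|+\cE(n)\le C\Big(H(n)+\int_{n-1}^{n+1}H+\kappa\Big).
\end{equation}
If $A>k$, then $H+\kappa\ge c$ by Proposition~\ref{prop:mono}, and there is nothing to prove. Otherwise $\theta_+=1$, and Lemma~\ref{lem:test} gives $V=\cE_+-\cE_-+O(\kappa)$. So it suffices to bound $\cE$.

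By \eqref{eq:rep}, the clock increments $|h|\le1$ cover a range $0<u\le u_0$ on each side, with $u_0>0$ a constant. The range $u>u_0$ contributes at most $H/u_0$ to $\cE$. For $|h|\le1$, formula \eqref{eq:p} reads
\[
\log p_\pm=-\log k-\sigma(n+h)-\int_n^{n+h}w-D .
\]
If $\sigma=w=0$, then \eqref{eq:rep} gives $u=k|h|$ and $D=kh^2/2$, so $p_\pm=\gamma_1$. In general $\sigma$ and $w$ are bounded, and the same formulas give
\[
|\log(p_\pm/\gamma_1)|\le|\sigma(n+h)|+C\int_{n-1}^{n+1}(|\sigma|+|w|).
\]
On this range $\mathsf h(p_\pm,\gamma_1)\le C\log^2(p_\pm/\gamma_1)$ and $|\rmd u/\rmd h|\le C$. Finally, $\sigma^2+w^2\le C(H+\kappa)$ by \eqref{eq:ode} and Proposition~\ref{prop:mono}. This proves \eqref{eq:unweighted}.

\emph{Step 2: exponential decay.} We use Widman's hole-filling argument \cite{Widman}. Set $n(t)=0$, $r=r(t)$, $\kappa_*=\eta+\rme^{-c_1r/2}$ and $\cH(x)=\int_{-x}^xH\,\rmd n$. For $x\le r/2$, \eqref{eq:mono} gives
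\[
\cH(x)\le C\big(|V(x)|+|V(-x)|+x\kappa_*\big)\le C(1+x).
\]
Let $i\ge1$ be an integer with $3i+3\le r/2$. Average the first inequality over $x\in[3i+1,3i+2]$ and apply \eqref{eq:unweighted}. We obtain
\[
\cH(3i)\le C\big(\cH(3i+3)-\cH(3i)\big)+Ci\kappa_* .
\]
Thus $\cH(3i)\le\vartheta\,\cH(3i+3)+i\kappa_*$, where $\vartheta=C/(1+C)<1$. Iteration gives $\cH(3)\le C(\eta+\rme^{-cr})$. By \eqref{eq:unweighted}, $\int_{-1}^1\cE\,\rmd n\le C\delta^2$, provided the constant $c$ in $\delta$ is small.

\emph{Step 3: returning to $P_t$.} Choose $t'$ within a small constant clock distance of $t$ such that $\cE(t')\le C\delta^2$ and $\zeta=(t-t')a(t')$ satisfies $|\zeta|\le\lambda/2$. Since $(\sqrt p-\sqrt\gamma)^2\le\mathsf h(p,\gamma)$, Cauchy--Schwarz and Lemma~\ref{lem:test} give $\int\rme^{\lambda u}|p_\pm-\gamma_1|\le C\delta$ at $t'$. With $\xi'=(X-m(t'))/a(t')$, the same lemma yields
\[
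\E_{t'}g(\xi')=\E g(\sqrt kZ)+O(\delta)\qquad\text{whenever }|g|,|g'|\le\rme^{\lambda|x|}.
\]
The law $P_t$ is the tilt of $P_{t'}$ by $\rme^{\zeta\xi'}$. Therefore $\E_tg(\xi')=\E g(k\zeta+\sqrt kZ)+O(\delta)$, uniformly over $1$-Lipschitz functions $g$ and for $g=x,x^2,x^3$. This proves both bounds, because $v'(t)$ is the third central moment of $P_t$.
\end{proof}

\subsection{Stability in Gaussian Noise}

We now return to the model \eqref{eq:model}. The next theorem is the main result.

\begin{thm}\label{thm:main}
Let $0<\alpha<1$ and $0<\varepsilon\le1/2$. Let $X$ be any real random variable with $\Delta_\alpha(X)\le\varepsilon$. Then
\begin{equation}\label{eq:post}
\E\,W_1\big(P_{X|Y},\cG_\alpha\big)\le\frac{C_\alpha}{\sqrt{\log(1/\varepsilon)}} .
\end{equation}
If also $\mathrm{Var}(X)\le s_0$, then
\begin{equation}\label{eq:prior}
W_1(P_X,\cG_\alpha)\le\frac{C_{\alpha,s_0}}{\sqrt{\log(1/\varepsilon)}} .
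\end{equation}
\end{thm}

The hypothesis is a single bound on an average, and the prior may be discrete or singular. Some restriction such as the variance bound is needed in \eqref{eq:prior}. Indeed, for a prior with two equal atoms, $\Delta_\alpha(X)\to0$ as the atoms move apart.

\begin{proof}
We may assume that $X$ is not constant. Put
\[
R=\sqrt{\tfrac1{200}\log(1/\varepsilon)},\qquad L=\rme^{5R^2},\qquad\eta=L^{-4}.
\]
Since $\E v(Y)\le1$, both claims are trivial for bounded $R$, so let $R$ be large. Let $f$ be the density of $Y$, and let
\[
\Delta(t)=\E_t\ell_\alpha(X-m(t))-\min_z\E_t\ell_\alpha(X-z).
\]
Then $\int\Delta f\le\varepsilon$.

\emph{Step 1: most observations are good.} Call $y$ \emph{good} if
\[
\E_y\rme^{2R|X-y|}\le\rme^{3R^2}\qquad\text{and}\qquad\int_{y-R}^{y+R}\Delta f\le\sqrt\varepsilon\,f(y).
\]
By Markov's inequality, $Y$ fails to be good with probability at most $2\rme^{-R^2}+2R\sqrt\varepsilon$.

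Fix a good $y$ and let $|s|\le R$. Jensen's inequality gives $|m(y)-y|\le3R/2$, and then $\E_y\rme^{s(X-y)}\ge\rme^{-3R^2/2}$. Hence
\[
\frac{f(y+s)}{f(y)}=\rme^{-s^2/2}\,\E_y\rme^{s(X-y)}\ge\rme^{-2R^2},\qquad a(y+s)\le2\E_{y+s}|X-y|\le L .
\]
So on the window $U=[y-R,y+R]$ we have $a\le L$ and $\int_U\Delta\le L^{-18}$.

We claim that there is $b\in\{0,v(y)\}$, with $b=0$ if $\alpha\ne1/2$, such that for $|t-y|\le R/2$,
\begin{equation}\label{eq:window}
W_1\big(P_t,\cN(m(y)+b(t-y),b)\big)\le\frac{C(1+b)(1+(t-y)^2)}R,\qquad v(t)\ge b\Big(1-\frac{C|t-y|}R\Big).
\end{equation}
For $b=0$ it is enough to show that $\E_t|X-m(y)|\le C/R$. In Steps 2--4 we shift the parameter so that $y=0$.

\emph{Step 2: short windows.} Suppose that $U$ has clock length at most $1$. Choose $x_0$ so that $\tilde K(t)=K(t)-tx_0$ takes equal values at $\pm R$. By \eqref{eq:tv}, for $|t|\le R$,
\[
\frac12\le\int\min(\rmd P_R,\rmd P_{-R})=\rme^{-\tilde K(R)}\int\rme^{-R|x-x_0|}\mu(\rmd x)\le\rme^{\tilde K(t)-\tilde K(R)} .
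\]
By convexity, $\tilde K$ therefore oscillates by at most $\log2$ on $U$. So $\E_t\rme^{R|X-x_0|/2}\le4$ for $|t|\le R/2$, and \eqref{eq:window} holds with $b=0$.

\emph{Step 3: long windows are balanced.} Otherwise, remove a piece of clock length $\eta$ from each end of $U$, and call the remaining interval $J=[t_-,t_+]$.

Suppose that $P_t(X\ge m(t))>\beta+\eta$ for some $t\in J$. Take $t_1<t_2<t$ at clock distances $\eta$ and $\eta/2$ from $t$. For $s\in[t_1,t_2]$ and almost every $z<m(t)$, \eqref{eq:tv} gives
\[
\partial_z\E_s\ell_\alpha(X-z)=\beta-P_s(X>z)\le-\eta/2 .
\]
So $\Delta(s)\ge\frac\eta2(m(t)-m(t_2))$. We also have $t_2-t_1\ge\eta/(2L)$ and $m(t)-m(t_2)\ge\int_{t_2}^ta^2\ge\eta^2/(8R)$. Thus
\[
\int_U\Delta\ge\frac{\eta^4}{32RL}>L^{-18},
\]
a contradiction. The case $P_t(X>m(t))<\beta-\eta$ is excluded in the same way, using parameters to the right of $t$. Hence $J$ is $\eta$-balanced.

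Next we show that the removed pieces are short in the parameter $t$. Let $s\in J$ lie at clock distance $\beta$ from $t_+$. By Lemma~\ref{lem:apriori}(i),
\[
m(t_+)-m(s)\ge ca(t_+),\qquad 2R\ge t_+-s\ge c/a(t_+).
\]
For $t\in[t_+,R]$, both $\{X\le m(s)\}$ and $\{X\ge m(t_+)\}$ have $P_t$-probability at least $\beta/4$, by \eqref{eq:tv}. So $a(t)\ge ca(t_+)\ge c/R$ there, and $R-t_+\le C\eta R$. The left end is treated in the same way. Therefore $J\supset[-3R/4,3R/4]$.

\emph{Step 4: applying local rigidity.} If $\alpha>1/2$, Theorem~\ref{thm:local}(b) gives $a\le C/R$ on $[-R/2,R/2]$. This interval then has bounded clock length, so Lemma~\ref{lem:apriori}(i) gives $|m(t)-m(0)|\le C/R$ on it. Thus \eqref{eq:window} holds with $b=0$.

Let $\alpha=1/2$. By Theorem~\ref{thm:local}(a), $|\dot v/v|\le C(\sqrt\eta+\rme^{-cr})$ on $\{r\ge1\}$. The clock integral of this bound is at most $C$, since $J$ has clock length at most $2RL$. With Lemma~\ref{lem:apriori}(i),(ii), it follows that $a\asymp a(0)$ on $J$.

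If $a(0)R$ is below a large constant, we conclude as in the case $\alpha>1/2$. Otherwise $r(t)\ge ca(0)R\ge1$ for $|t|\le R/2$, and so $a(t)(\sqrt\eta+\rme^{-cr(t)})\le C/R$. Theorem~\ref{thm:local}(a) now gives
\[
W_1\big(P_t,\cN(m(t),v(t))\big)\le C/R,\qquad|v'(t)|\le Cv(0)/R .
\]
Integrating the second bound once and twice proves \eqref{eq:window} with $b=v(0)$.

\emph{Step 5: the posterior.} For good $y$, \eqref{eq:window} at $t=y$ gives $W_1(P_y,\cG_\alpha)\le C(1+v(y))/R$. For other $y$, use $W_1(P_y,\cG_\alpha)\le\sqrt{v(y)}$ and Cauchy--Schwarz. Since $\E v(Y)\le1$, this proves \eqref{eq:post}.

\emph{Step 6: the prior.} Constants may now depend on $s_0$. Center $X$. By Markov's inequality there is a good $y$ with $y^2+m(y)^2\le2(1+2s_0)$. For this $y$ we have $\mathbb P(|Y-y|>R/2)\le C/R^2$. Comparison with the best linear estimator, together with \eqref{eq:window}, gives
\[
\frac{s_0}{1+s_0}\ge\E v(Y)\ge b\,(1-C/R).
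\]
So $b\le1-c$ when $R$ is large.

For a law $P$, let $\mathcal TP$ be the law of $m(y)+b(X'+Z-y)+\sqrt b\,Z'$, where $X'\sim P$ and the standard Gaussians $Z,Z'$ are independent. The map $\mathcal T$ contracts $W_1$ by the factor $b$. It fixes a Gaussian law $P_*$ of variance $b/(1-b)$, and $P_*\in\cG_\alpha$.

The laws $P_X$ and $\mathcal TP_X$ are the mixtures over $t\sim f$ of the two laws compared in \eqref{eq:window}. The range $|t-y|\le R/2$ contributes at most $C/R$ to their distance. On the remaining range the distance is at most $\E_t|X|+C(1+|t|)$, which also contributes at most $C/R$, by Cauchy--Schwarz. Hence
\[
W_1(P_X,P_*)\le\frac{W_1(P_X,\mathcal TP_X)}{1-b}\le\frac CR .\qedhere
\]
\end{proof}

\begin{cor}
For every prior and every $\alpha\in(0,1)$, we have $\Delta_\alpha(X)=0$ if and only if $P_X\in\cG_\alpha$. In particular, the conditional mean of a nonconstant signal is never optimal for an asymmetric absolute loss.
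\end{cor}
\begin{proof}
If $\Delta_\alpha(X)=0$, then \eqref{eq:post} shows that some posterior $P_y$ lies in the closed set $\cG_\alpha$. So does $P_X\propto\rme^{(x-y)^2/2}P_y$. The converse is immediate.
\end{proof}

\subsection{Sharpness of the Rate}

\begin{thm}\label{thm:sharp}
For every $\alpha\in(0,1)$ and all sufficiently small $\varepsilon$, there is a prior on $[-1,1]$ with $\Delta_\alpha(X)\le\varepsilon$ for which the left sides of \eqref{eq:post} and \eqref{eq:prior} are both at least $c_\alpha/\sqrt{\log(1/\varepsilon)}$.
\end{thm}
\begin{proof}
We first construct a family with two atoms that is exactly balanced on a short interval $[-d,d]$. For continuous functions $g:[-d,d]\to[0,1]$ and $\chi:[-d,d]\to[-1,1]$, define the probability measure
\[
\mu=\Big(\alpha-\int_{-d}^0g\Big)\delta_{-\beta}+\Big(\beta-\int_0^dg\Big)\delta_\alpha+\int_{-d}^d\delta_{\chi(s)}\,g(s)\,\rmd s .
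\]
Its mean function satisfies $m=O(d)$ on $[-d,d]$. Fix $d\le\beta/2$ so small that $m([-d,d])\subset(-\beta,\alpha)$ for all $(g,\chi)$.

Map $(g,\chi)$ to the pair $\big(\tfrac12a(s)\rme^{K(s)-sm(s)},\,m(s)\big)$ computed from $\mu$. The image lies in the same closed convex set, since $a\le1$ and $K(s)-sm(s)\le K(0)=0$. The map is continuous in the uniform norm, and its values are uniformly Lipschitz. By Schauder's theorem it has a fixed point.

At the fixed point, $\chi=m$ is strictly increasing. Hence $\nu=\rmd n/2$ on $[-d,d]$ and $q(0)=\beta$. Lemma~\ref{lem:density} gives $q=\beta$ on all of $[-d,d]$.

Now let $R=2\sqrt{\log(1/\varepsilon)}$ and $h=d/R$. Let $P_X$ be proportional to $\rme^{x^2/2}$ times the image of $\mu$ under $x\mapsto hx$. The posterior at $y$ is the image of $P_{hy}$ under the same map, so its mean is an $\alpha$-quantile whenever $|y|\le R$. Thus, for small $\varepsilon$,
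\[
\Delta_\alpha(X)\le2h\,\mathbb P(|Y|>R)\le\rme^{-R^2/4}=\varepsilon .
\]
The law of $X/h$, and its posterior for each $|y|\le R$, is supported in $[-1,1]$ and has mass at least $c$ at both $-\beta$ and $\alpha$. Such laws form a compact set disjoint from $\cG_{1/2}$, so their distance from $\cG_{1/2}\supset\cG_\alpha$ is bounded below. Scaling by $h$ finishes the proof.
\end{proof}

\subsection{Families Whose Mean Is a Fixed Quantile}

Outside the Gaussian noise model, $\Theta$ can be a half-line. Gamma families then give exact solutions with $\alpha>1/2$, since their members differ only by scale. Recall that a family is \emph{steep} if $|m(t)|\to\infty$ at each finite endpoint of $\Theta$.

\begin{thm}\label{thm:gamma}
Suppose that the family is steep and that $m(t)$ is an $\alpha$-quantile of $P_t$ for every $t\in\Theta$.
\begin{itemize}
\item[a.] If $\alpha=1/2$, the family is normal.
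\item[b.] If $\alpha>1/2$, then $\Theta=(-\infty,t_0)$ and $m(\Theta)=(x_0,\infty)$ for some finite $t_0,x_0$, and
\[
v(t)\asymp(m(t)-x_0)^2\asymp(t_0-t)^{-2}.
\]
\item[c.] There is an absolute constant $\alpha_0>1/2$ such that, if $1/2<\alpha\le\alpha_0$, the family is a shifted gamma family.
\end{itemize}
\end{thm}
\begin{proof}
For $s<t$ we have $P_s(X\ge m(t))\le P_s(X>m(s))\le\beta$. For $s>t$ we have $P_s(X>m(t))\ge P_s(X\ge m(s))\ge\beta$. Letting $s\to t$ shows that every compact interval in $\Theta$ is $0$-balanced.

If the clock were bounded near an endpoint of $\Theta$, then Lemma~\ref{lem:apriori}(i) would bound $1/a$ and $m$ there. That endpoint would be finite, contradicting steepness. So $n(\Theta)=\bbR$, and $r(t)\to\infty$ as $J$ increases to $\Theta$.

Part (a) follows, since Theorem~\ref{thm:local}(a) gives $v'=0$. For (b), Theorem~\ref{thm:local}(b) and Lemma~\ref{lem:apriori} give
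\[
\int_{n(t)}^\infty\frac{\rmd n}{a}\asymp\frac1{a(t)},\qquad\int_{-\infty}^{n(t)}\frac va\,\rmd n\asymp a(t),\qquad v\asymp a^2 .
\]
These two integrals are $t_0-t$ and $m(t)-x_0$. The corresponding integrals over the opposite half-lines diverge.

For (c), note that every compact interval is $(\alpha-\frac12)$-balanced at the level $1/2$. So Lemma~\ref{lem:apriori} and Theorem~\ref{thm:local}(a) apply with absolute constants. They show that, as $\alpha\downarrow1/2$, the law of $\xi$ approaches a centered normal law uniformly in $t$, with bounded exponential moments. Since $\E_t|\xi|=1$, it follows that $\sigma,w\to0$ uniformly.

By \eqref{eq:ode} at the level $\alpha$, we have $w=k(\alpha A-\beta B)$ exactly, and $\dot\sigma,\dot w$ are smooth functions of the bounded quantities $A,B,T_\pm$. Hence $N=\sup(|\dot\sigma|+|\dot w|)$ is finite. If $N=0$, then $(1/a)'=-w$ and $v/a^2$ are constant. So $v^{-1/2}$ is affine, and by (b) $v$ is a multiple of $(t_0-t)^{-2}$. This identifies a shifted gamma family. It remains to exclude a sequence of families with $\alpha\downarrow1/2$ and $N>0$.

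Write $u(n,h)$ and $D(n,h)$ for the two expressions in \eqref{eq:rep}. Letting $J$ increase to $\Theta$ in Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:moments}
2\E_t[|\xi|^i;\pm\xi>0]=\int_{\pm h>0}|u|^i\,\rme^{-D}\,\rmd h,\qquad i=0,1,2,3 .
\end{equation}
From \eqref{eq:rep}, $|\partial_nu|\le N(1+|h|)|u|$ and $|\partial_nD|\le N(1+|h|)D$. By Lemma~\ref{lem:apriori}(iii), the $n$-derivatives of the integrands in \eqref{eq:moments} are at most $CN\rme^{-c|h|}$ in absolute value. So $A,B,T_\pm$, and therefore $\dot\sigma$ and $\dot w$, are $CN$-Lipschitz in the clock. After translating the clock and passing to a subsequence, $(\dot\sigma,\dot w)/N$ converges locally uniformly to a bounded, continuous, nonzero pair $(\mathsf s,\mathsf w)$.

For $i=0$ the left side of \eqref{eq:moments} is constant. Differentiate in $n$, divide by $N$, and pass to the limit by dominated convergence. After rescaling the clock by $\sqrt k$ and $\mathsf w$ by a positive constant, we obtain for all $n$
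\begin{equation}\label{eq:linear}
\int_0^\infty\big[g_1(x)\,\mathsf s(n\pm x)\pm g_2(x)\,\mathsf w(n\pm x)\big]\rmd x=0,
\end{equation}
where $g_1(x)=x\int_x^\infty\rme^{-h^2/2}\rmd h$ and $g_2(x)=x\int_x^\infty(h-x)\rme^{-h^2/2}\rmd h$.

Put $\hat g(\omega)=\int_0^\infty g(x)\rme^{\mathrm i\omega x}\rmd x$ and $g_0(x)=\rme^{-x^2/2}$. Then
\[
\hat g_0=\rme^{-\omega^2/2}\Big(\sqrt k+\mathrm i\int_0^\omega\rme^{x^2/2}\rmd x\Big),\qquad
\hat g_1=\hat g_0+\frac{\hat g_0-\sqrt k-\mathrm i\omega}{\omega^2},\qquad
\hat g_2=\frac{2\hat g_1-\hat g_0}{\mathrm i\omega}.
\]
Eliminate either unknown from \eqref{eq:linear}. This shows that both $\mathsf s$ and $\mathsf w$ are annihilated by convolution with an integrable kernel whose Fourier transform is
\[
\mathrm{Re}\big(\overline{\hat g_1}\,\hat g_2\big)=\sqrt k\,\rme^{-\omega^2/2}\,\omega^{-3}\int_0^\omega\big(\rme^{x^2/2}-1\big)\rmd x .
\]
This function is positive on $\bbR$, with value $\sqrt k/6$ at the origin. Wiener's theorem \cite[Ch.~9]{Rudin} states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\bbR)$. Hence $\mathsf s=\mathsf w=0$, a contradiction.
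\end{proof}

\section{Conclusion}\label{sec:concl}

In scalar Gaussian noise, the conditional mean can be nearly optimal for an absolute loss only if the posterior is, on average, nearly Gaussian. If the loss is asymmetric, the posterior must be nearly a point mass. The exact rate is $1/\sqrt{\log(1/\varepsilon)}$, and it passes to the prior under a variance bound.

We have not proved that Theorem~\ref{thm:gamma}(c) holds for every $\alpha>1/2$. For $\alpha>\alpha_0$ we have only the comparison in part (b). It would also be interesting to find sharp rates for vector signals, and a monotonicity formula for other $L^p$ losses, where Lemma~\ref{lem:density} no longer determines the density.

\appendix
\section{Auxiliary Results}

Recall that $k=\pi/2$ and that $I$ is the Cram\'er transform of the density $kz\rme^{-kz^2/2}$ on $(0,\infty)$.

\begin{lem}\label{lem:cramer}
We have $I(x)=\frac k2j(x^2)+G(x)$, where $G$ is smooth and nonnegative on $(0,\infty)$, $G(1)=0$, and
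\[
G(x)\ge c(x-1)^2\ \text{ on }(0,k],\qquad G(x)\ge\frac{(x-1)^2}{10}\ \text{ on }[1,k],\qquad xG'(x)\ge\frac{k-1}3\ \text{ on }[k,\infty).
\]
\end{lem}
\begin{proof}
Let $b=I'(x)$, and let $S$ have density proportional to $z\rme^{bz-kz^2/2}$, so that $\E S=x$. Integration by parts gives $\E[1/S]=kx-b$ and $k\E S^2=2+bx$. Hence $\tau(x)=k\,\mathrm{Var}(S)$ satisfies
\[
\tau=2+bx-kx^2=2-\E S\;\E[1/S]\in(0,1),\qquad\tau(1)=2-k,\qquad\tau(0+)=0 .
\]
Solving for $b$ gives $xG'(x)=\tau(x)-\tau(1)$. Since $b'=k/\tau$, we also have
\begin{equation}\label{eq:riccati}
\tau'=kx\Big(\frac1\tau-1\Big)-\frac{2-\tau}x .
\end{equation}

At a critical point of $\tau$, we have $\tau''=k(1/\tau-1)+(2-\tau)/x^2>0$. So every critical point is a strict local minimum. As $\tau>0$ and $\tau(0+)=0$, a local minimum would be preceded by a local maximum. Therefore $\tau'>0$ everywhere. This gives $G\ge0$ and the first bound.

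For the other two bounds it suffices to show that $\tau\ge l$ on $[1,k]$, where $l(x)=2-k+(x-1)/3$. Indeed, this gives the third bound by monotonicity of $\tau$. It also gives $G(x)\ge(x-1)^2/(6k)$ on $[1,k]$, and $6k<10$.

At a point where $\tau=l$, the right side of \eqref{eq:riccati} exceeds $1/3$ exactly when $x^2(1-l)>(1+\frac1{3k})l$. Now $x^2\ge2x-1$. The function $(2x-1)(1-l)-(1+\frac1{3k})l$ is concave and exceeds $0.05$ at $x=1$ and at $x=k$. So on $[1,k]$ the graph of $\tau$ can cross that of $l$ only upward. Since $\tau(1)=l(1)$, the claim follows.
\end{proof}

\begin{lem}\label{lem:ineq}
Let $1/2\le\alpha<1$, $A\ge1/k$ and $B\ge1/(2k\alpha)$. With $\psi=\min(A,k)$ and $\bar A=(A+B)/2$, define
\[
\Psi(A,B)=I(\sqrt{\psi A})+I(B)-j(\psi\bar A/A)-j(\bar A)-k(\alpha A-\beta B)(\psi-B-2\rho).
\]
Then $\Psi(A,B)\ge c\big[\rho^2+(\min(A,k)-1)^2+(\min(B,k)-1)^2\big]$.
\end{lem}
\begin{proof}
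\emph{Reduction to $A\le k$.} For $A>k$ and $z=B/A$, Lemma~\ref{lem:cramer} gives
\[
A\,\partial_A\Psi\ge A\Big[k\alpha B-\frac12+k\rho\Big(2\alpha-\frac k2\Big)\Big]+\frac{k-1}6-\frac k2+\frac{kz}2+\frac{1-z}{1+z}.
\]
The bracket is nonnegative. By the arithmetic--geometric mean inequality, the remaining terms sum to at least $(k-1)/6-(\sqrt k-1)^2>0.03$. So we may assume $A\le k$.

In this range put $x=(A-B)/2$ and $y=\bar A-1$. Then
\begin{equation}\label{eq:box}
\Psi=\Sigma+G(A)+G(B)-2k\rho xy+2k\rho^2\bar A,\qquad\Sigma=k\,j(AB)-2j(\bar A).
\end{equation}

\emph{Reduction to $B\le k$.} Since $4xy=(A-1)^2-(B-1)^2$, the last two terms of \eqref{eq:box} are nondecreasing in $B$ for $B\ge1$. Hence, for $B>k$,
\[
B\,\partial_B\Psi\ge kAB-B+\frac{2B}{A+B}-k+\frac{k-1}3 .
\]
The right side increases with $A$. At $A=1/k$ it is at least $\frac{2k^2}{k^2+1}-k+\frac{k-1}3>0.04$. So we may also assume $B\le k$.

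\emph{The case $y\le0$.} Here $AB\le\bar A^2\le1$, so $j(AB)\ge j(\bar A^2)=2j(\bar A)+y^2$. Thus $\Sigma\ge ky^2$. If $x\ge0$, the term $-2k\rho xy$ is nonnegative. If $x<0$, then $\bar A\ge1/k$ and $|x|\le1-1/k$, so
\[
ky^2-2k\rho xy\ge-k\rho^2x^2\ge-k\rho^2\bar A .
\]
In both cases $\Psi\ge G(A)+G(B)+k\rho^2\bar A$, and $k\bar A\ge1/2$.

\emph{The case $y>0$.} Write $M=\max(A,B)=1+u$, so that $u=|x|+y\le k-1$. We claim that $\Sigma\ge-u^4/(2M^2)$.
\begin{itemize}
\item If $A,B\ge1$, then $j(AB)=j(A)+j(B)+(A-1)(B-1)\ge2j(\bar A)$, so $\Sigma\ge0$.
\item If $AB<1$, then $y\le u^2/(2M)$ and $\Sigma\ge-2j(\bar A)\ge-y^2$.
\item Otherwise $z=-(A-1)(B-1)$ lies in $(0,u^2/M]$, and $2\bar A=AB+(1+z)$. Convexity of $j$ gives $\Sigma\ge-j(1+z)\ge-z^2/2$.
\end{itemize}
Since $\bar A\ge1$ and $|x|y\le u^2/4$, the last two terms of \eqref{eq:box} sum to at least $k\rho^2/2-ku^4/24$. The total loss is therefore at most
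\[
\frac{u^4}{2M^2}+\frac{ku^4}{24}\le\Big[\frac{(1-1/k)^2}2+\frac{k(k-1)^2}{24}\Big]u^2\le0.09\,u^2\le0.9\,G(M).
\]
Thus $\Psi\ge(G(A)+G(B))/10+k\rho^2/2$.

In both cases the first bound of Lemma~\ref{lem:cramer} completes the proof.
\end{proof}

\end{document}
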